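# Sharp Iteration Bounds for Projection Based Decomposition in Simulation Based Mixed-Integer Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst-case number of iterations of the decomposition method of Gugat et al. for mixed-integer problems with monotone and concave black-box equality constraints. The method refines a piecewise linear relaxation at the projection of the master solution onto the graph of each nonlinearity, and it stops once all distances are at most $\delta$. For $m$ univariate nonlinearities with graphs in unit squares, the worst case is $(1+o(1))\,m\,\delta^{-1}\ln(1/\delta)$ iterations. We then extend the method to a fixed number $n$ of inputs. If all partial derivatives are bounded above and away from zero, it needs $O(\delta^{-(n+1)/2})$ iterations per nonlinearity. This order is attained for *every* non-affine function of this class, by instances with $\delta$-dependent linear constraints and no integer variables. The lower bound extends to all rules that sample within a constant multiple of the residual from the master solution. One additional convex subproblem reduces the iteration count to $O(\delta^{-n/2})$.

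*Key words and phrases.* Mixed-Integer Optimization, Simulation Based Optimization, Decomposition Method, Iteration Complexity, Convex Separation.

## 1. Introduction

Many mixed-integer nonlinear problems (MINLPs) contain constraints that can only be evaluated by a simulation, for instance by integrating a differential equation. General-purpose solvers need algebraic descriptions of their constraints and do not apply directly; see [3] for an overview of the field.

One way out is to solve a sequence of mixed-integer linear relaxations (MIPs) that are built from simulation data. Gugat, Leugering, Martin, Schmidt, Sirvent, and Wintergerst [8] do this for equality constraints given by monotone, concave or convex functions of one variable. Their method projects the solution of a master MIP onto the graph of each function and adds the projected point to the relaxation. They prove finite termination and observe very few iterations on a gas network.

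Every iteration costs a MIP, so the speed of convergence matters. It is left open in [8, Section 3], where the authors point out that pathological examples might make worst-case estimates arbitrarily large. The area argument in their termination proof gives a bound of order $\delta^{-2}$ for distance tolerance $\delta$, with a constant that depends on the slopes of the functions.

Our contribution has three parts.

First, we determine the worst case of their method, including the leading constant. For $m$ nonlinearities with graphs in unit squares, it is
$$m\left(\delta^{-1}\ln(1/\delta)+O(\delta^{-1})\right)$$
iterations, with no dependence on slopes (Theorems 1 and 3). The lower bound is attained by a problem that $m$ simulations would solve.

Second, we consider concave functions of $n$ inputs whose partial derivatives are bounded above and away from zero. For every fixed non-affine function of this kind, the worst case over the linear constraints is $\Theta(\delta^{-(n+1)/2})$ (Theorems 2 and 4). Slow convergence therefore needs no pathological function. The upper bound rests on a geometric result that may be of independent interest (Lemma 4).

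Third, we locate the cause. The lower bound holds for all rules that sample close to the master solution, such as projection in any norm. Under the same assumptions, one additional sample, chosen differently, gives $O(\delta^{-n/2})$ iterations (Proposition 1). For smooth functions with negative definite Hessian, projection thus loses exactly a factor of order $\delta^{-1/2}$ in every dimension.

Section 2 states the problem and the algorithm and discusses related work. Section 3 contains the upper bounds and Section 4 the lower bounds. Section 5 applies them to gas transport, and Section 6 concludes.

## 2. Problem Statement and Algorithm

Let $\mathcal D$ be an index set with $m\ge1$ elements. Each $d\in\mathcal D$ has an input $x_d\in\mathbb R^n$ and an output $t_d\in\mathbb R$, and $r$ collects all remaining variables. We consider
$$\min\ c^\top(x,t,r)\quad\text{s.t.}\quad (x,t,r)\in S,\qquad x_d\in X_d,\quad t_d=f_d(x_d)\quad\text{for all } d\in\mathcal D. \tag{1}$$
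The set $S$ is described by finite bounds, linear constraints, and integrality conditions. Variables shared by several nonlinearities are modeled by linear equations.

**Assumption 1.** *Each $X_d$ is a full-dimensional box with side lengths at most $1$. Each $f_d$ is concave and continuously differentiable on an open convex neighborhood of $X_d$. For some $M\ge1$, all partial derivatives satisfy $1/M\le\partial_if_d\le M$ on $X_d$.*

The condition on the side lengths is a normalization. Convex functions and decreasing coordinates are covered by changing signs of variables. We drop the index $d$ when discussing one nonlinearity, and write $X=[\underline x,\bar x]$.

Let $\operatorname{gr}(f)$ be the graph over $X$, let $T_v(x)=f(v)+\langle\nabla f(v),x-v\rangle$, and let $|\cdot|$ be the Euclidean norm. With $L=\sqrt{1+nM^2}$, we have
$$|f(x)-t|/L\ \le\ \operatorname{dist}((x,t),\operatorname{gr}(f))\ \le\ |f(x)-t|\qquad\text{for } x\in X. \tag{2}$$

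A finite set $V\subset X$ of *samples* that contains the corners of $X$ gives estimates $\varphi\le f\le\psi$ on $X$. Here $\psi=\min_{v\in V}T_v$ and
$$\begin{aligned}\varphi(x)&=\max\Big\{\sum_{v\in V}\mu_vf(v):\ \mu\ge0,\ \sum_{v\in V}\mu_v=1,\ \sum_{v\in V}\mu_vv\le x\Big\}\\&=\min\big\{\ell(x):\ \ell\text{ affine},\ \nabla\ell\ge0,\ \ell\ge f\text{ on }V\big\}.\end{aligned}\tag{3}$$
The two expressions agree by linear programming duality. The *master problem* is (1) with each equation $t_d=f_d(x_d)$ replaced by $\varphi_d(x_d)\le t_d\le\psi_d(x_d)$. It is a MIP because $\varphi_d$ and $\psi_d$ are piecewise linear.

**Algorithm 1 (Decomposition method).** Given $\delta\in(0,1]$, let $V_d$ be the set of corners of $X_d$ and repeat the following steps.

1. Solve the master problem. If it is infeasible, stop.
2. For each $d$, let $y_d=(\xi_d,\tau_d)$ be the $(x_d,t_d)$-part of its solution. Compute a point $z_d=(\zeta_d,f_d(\zeta_d))\in\operatorname{gr}(f_d)$ closest to $y_d$.
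3. If $|y_d-z_d|\le\delta$ for all $d$, stop. The solution is then called *$\delta$-feasible*.
4. Add $\zeta_d$ to $V_d$ for all $d$ with $|y_d-z_d|>\delta$.

For $n=1$, the function $\varphi$ is the linear interpolant of the samples. Algorithm 1 is then the method of [8], with $X_d$ the interval obtained by their bound tightening. Their tolerance is $\varepsilon=\delta^2$, because they test squared distances. After scaling and sign changes, their assumptions imply ours for some $M$. The case $n\ge2$ is not treated in [8]. All our results hold for every choice among multiple optimal solutions in Steps 1 and 2.

**Definition 1.** *The addition of $\zeta$ in Step 4 is an* inner step *if $\tau<f(\xi)$, and an* outer step *if $\tau>f(\xi)$.*

Before analyzing these steps, we relate the method to the literature. Adaptive MIP relaxations are also studied in [4], and for Lipschitz black boxes in [7, 13]. With midpoint subdivision, [7, Theorem 3.7] gives $O(\delta^{-n})$ iterations per nonlinearity. Our bounds show that, for a fixed function, Algorithm 1 improves on this order exactly when $n\ge2$.

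The order $\delta^{-n/2}$ is the classical one for polyhedral approximation of convex sets in $\mathbb R^{n+1}$ [6]. It is attained by the sandwich algorithms analyzed by Rote [12] and by Kamenev's adaptive schemes [11]. Ararat, Ulus, and Umer [1] obtain it for outer approximation by Euclidean projections. Lemma 2 and Proposition 1 adapt these arguments, and we claim no new idea there. Those methods choose where to refine, whereas in Algorithm 1 the master problem chooses.

Inner steps are related to inner approximation methods for reverse convex constraints [9, 14]. For $n=1$ they resemble regula falsi, whose slowdown at a retained endpoint is well known [5]. That effect drives our univariate examples. Sequences in which each point is far from the convex hull of its predecessors were introduced by Artstein, Milman, Szarek, and Tomczak-Jaegermann [2] under the name *convexly separated*. We are not aware of an earlier sharp bound for such sequences on the boundary of a convex set, or of earlier lower bounds for Algorithm 1.

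## 3. Convergence Results

Every iteration except the last contains an inner or an outer step. It therefore suffices to count both kinds for one nonlinearity.

Let $B$ be the unit ball of $\mathbb R^{n+1}$. For a compact convex set $K\subset\mathbb R^{n+1}$ and $0<s\le R$, we use the estimate
$$\operatorname{vol}\{p: R-s<\operatorname{dist}(p,K)\le R\}\le(n+1)\frac sR\operatorname{vol}(K+RB). \tag{4}$$
To see this, assume $0\in K$, note that $(1-s/R)(K+RB)\subset K+(R-s)B$, and apply Bernoulli's inequality.

**Lemma 1.** *Consider an inner or outer step and set $\lambda=f(\zeta)-\tau$.*

*(a) The point $\zeta$ is the projection of $\xi-\lambda\nabla f(\zeta)$ onto $X$. In an inner step, $\lambda>0$ and $\zeta\le\xi$. In an outer step, $\lambda<0$.*

*(b) Let $n=1$, let the step be inner, and let $a\le\xi\le b$ for consecutive samples $a,b$. Then $a<\zeta<\xi<b$ and $z-y=\lambda(-f'(\zeta),1)$.*

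*Proof.* (a) The optimality condition in Step 2 is
$$\langle\zeta-\xi+\lambda\nabla f(\zeta),\,x-\zeta\rangle\ge0\quad\text{for all }x\in X, \tag{5}$$
which gives the first claim. If $\lambda\le0$, then $\zeta\ge\xi$, and hence $\tau\ge f(\zeta)\ge f(\xi)$. Similarly, $\lambda\ge0$ gives $\zeta\le\xi$ and $\tau\le f(\xi)$.

(b) Since $\varphi=f$ on $V$ and $\varphi(\xi)\le\tau<f(\xi)$, we have $a<\xi<b$. Moreover, $f(a)<\varphi(\xi)\le\tau<f(\zeta)$. Thus $a<\zeta\le\xi$, so $\zeta$ is interior and $\zeta=\xi-\lambda f'(\zeta)$. ∎

**Lemma 2.** *There are at most $C\delta^{-n/2}$ outer steps, where $C$ depends only on $n$ and on an upper bound for the diameter of $\operatorname{gr}(f)$. This remains true if further samples are added during the run.*

*Proof.* Number the outer steps, and set $\nu_k=(y_k-z_k)/|y_k-z_k|$ and $K=\operatorname{conv}\operatorname{gr}(f)$. By (5) and $\lambda<0$, every $p=(x,t)$ with $x\in X$ and $t\le T_{\zeta_k}(x)$ satisfies $\langle\nu_k,p-z_k\rangle\le0$. This applies to all points of $K$ and to all later master solutions. In particular, $p_k=z_k+\nu_k$ has distance $1$ from $K$.

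Let $j<k$ and $\omega=\langle\nu_j,\nu_k\rangle$. Using both $z_k$ and $y_k$ as $p$ gives $\langle\nu_j,z_j-z_k\rangle\ge\delta\max\{\omega,0\}$. We also have $\langle\nu_k,z_k-z_j\rangle\ge0$. Hence
$$|p_j-p_k|^2\ge|\nu_j-\nu_k|^2+2\langle\nu_j-\nu_k,z_j-z_k\rangle\ge2-2\omega+2\delta\max\{\omega,0\}\ge2\delta .$$
The open balls of radius $\rho=\sqrt{\delta/2}$ around the $p_k$ are therefore disjoint. They lie in the set (4) with $R=1+\rho$ and $s=2\rho$, whose volume is $O(\rho)$. So there are $O(\rho^{-n})$ of them. ∎

We now count inner steps, beginning with the setting of [8].

**Lemma 3.** *Let $n=1$ and suppose that $\operatorname{gr}(f)$ lies in an axis-parallel unit square. Then there are at most $1+(4+\ln(1/\delta))/\delta$ inner steps.*

*Proof.* A *cell* is an interval $[a,b]$ between consecutive samples. Call it *sharp* if $\arctan f'(a)-\arctan f'(b)>\pi/4$. By Lemma 1(b), an inner step splits the cell containing $\xi$. Let $P$ and $Q$ be the left and right endpoints of the graph over that cell. The point $y$ lies on or above the chord $PQ$.

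Suppose first that the cell is not sharp. The vectors $z-P$, $Q-z$, $Q-P$ and the tangent at $z$ then form pairwise angles of at most $\pi/4$. Since $z-y$ is an upward normal, the distance from $z$ to the line $PQ$ exceeds $\delta\cos(\pi/4)$. This distance is also at most $\min\{|z-P|,|z-Q|\}\sin(\pi/4)$. So $z$ is more than $\delta$ away in arc length from all earlier sample points. The graph has length at most $2$, so there are at most $2/\delta$ such steps.

Now suppose that the cell is sharp. Write
$$Q-P=(w,h),\qquad z-P=(w_1,h_1),\qquad Q-z=(w_2,h_2).$$
We have $z-y=|z-y|(-\sin\theta,\cos\theta)$ with $0<\theta<\pi/2$. Since $y$ is on or above the chord,
$$wh_1-hw_1=hw_2-wh_2\ge\delta(w\cos\theta+h\sin\theta)\ge\delta\min\{w,h\}.$$
Consider the right part of the split cell, whose height is $h-h_1$. If $w\le h$, then $h_1\ge\delta$. If $h<w$, then $h_1\ge\delta h/w\ge\delta h$. The same reasoning applies to $w_2$ and the left part. Passing to either part therefore has at least one of two effects:

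1. it decreases $w+h$ by at least $\delta$;
2. it multiplies $\min\{w,h\}$ by at most $1-\delta$.

In addition, $\min\{w,h\}>\delta$ for every cell split by an inner step. Indeed, $y$ lies in the rectangle spanned by $P$ and $Q$, and the graph can be reached from $y$ both horizontally and vertically within that rectangle.

The graph turns by at most $\pi/2$ in total, so two sharp cells cannot have disjoint interiors. Hence the sharp cells split by inner steps form a chain, each contained in one part of its predecessor. Along this chain, the first effect occurs at most $2/\delta$ times and the second at most $\ln(1/\delta)/\delta$ times. Adding the counts proves the claim. ∎

Lemmas 2 and 3 give the first main bound.

**Theorem 1.** *Let $n=1$, let Assumption 1 hold, and suppose that every graph lies in an axis-parallel unit square. Then Algorithm 1 stops after at most*
$$m\left(\delta^{-1}\ln(1/\delta)+C_0\,\delta^{-1}\right)$$
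*iterations. The constant $C_0$ is absolute; in particular, it does not depend on $M$.*

For $n\ge2$ there are no cells to follow. Counting pairwise separated points would give only $O(\delta^{-n})$. The next lemma uses separation from the whole convex hull together with the fact that the points lie on a convex surface.

**Lemma 4.** *Let $K\subset\mathbb R^{n+1}$ be compact and convex with diameter at most $D$, and let $0<\delta\le1$. Suppose that $z_1,\dots,z_N$ lie on the boundary of $K$ and satisfy*
$$\operatorname{dist}\big(z_k,\operatorname{conv}\{z_1,\dots,z_{k-1}\}\big)\ge\delta\qquad\text{for }k=2,\dots,N.$$
*Then $N\le C\delta^{-(n+1)/2}$, where $C$ depends only on $n$ and $D$.*

*Proof.* We assign disjoint subsets $E_k$ of $K+B$ to the indices $k\ge2$. A small set $E_k$ will be confined to a thin shell, which limits how often it can occur.

Choose unit vectors $u_k$ and $\nu_k$ with
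$$\langle u_k,z_k-z_j\rangle\ge\delta\quad(j<k),\qquad\langle\nu_k,z_k-p\rangle\ge0\quad(p\in K).$$
Taking $j=1$ and $p=z_1$ shows that their angle $\alpha_k$ is less than $\pi$. Set $\beta_k=\max\{\alpha_k,\sqrt\delta\}$.

*Separating directions.* If $\alpha_k>0$, the unit vector at angle $\theta\in[0,\alpha_k/2]$ from $u_k$ towards $\nu_k$ is
$$e=\frac{\sin(\alpha_k-\theta)}{\sin\alpha_k}\,u_k+\frac{\sin\theta}{\sin\alpha_k}\,\nu_k .$$
The second coefficient is nonnegative. The first is at least $1/2$, because the sine is concave on $[0,\pi]$ and $\sin\alpha_k\le2\sin(\alpha_k/2)$. Thus
$$\langle e,z_k-z_j\rangle\ge\delta/2\qquad\text{for all }j<k. \tag{6}$$
Take the directions with $\theta=0,\pi\sqrt\delta,2\pi\sqrt\delta,\dots$ up to $\alpha_k/2$. If $\alpha_k=0$, take only $e=u_k$. There are at least $\beta_k/(2\pi\sqrt\delta)$ such directions, and their pairwise distances are at least $2\sqrt\delta$.

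*The sets $E_k$.* For each chosen $e$, consider the cap
$$\{z_k+b:\ |b|\le1,\ \langle b,e\rangle>1-\delta/2\}.$$
It contains a cone of height $\delta/2$ and base radius $\sqrt{3\delta/4}$, so its volume is at least a constant times $\delta^{(n+2)/2}$. Its points satisfy $|b-e|^2<\delta$, so the caps belonging to one index $k$ are disjoint. Their union $E_k$ therefore has
$$\operatorname{vol}(E_k)\ge c_n\,\beta_k\,\delta^{(n+1)/2}, \tag{7}$$
where $c_n>0$ depends only on $n$. By (6), $E_k$ does not meet $z_j+B$ for any $j<k$. Since $E_j\subset z_j+B$, the sets $E_k$ are pairwise disjoint.

*Their location.* If $z_k+b\in E_k$, then $|b|>1-\delta/2$ and $|b-\nu_k|\le\sqrt\delta+\alpha_k\le2\beta_k$. Consequently,
$$1\ge\operatorname{dist}(z_k+b,K)\ge\langle b,\nu_k\rangle=\tfrac12\big(|b|^2+1-|b-\nu_k|^2\big)>1-3\beta_k^2 .$$

*Counting.* Fix $\beta>0$. By (4), the sets $E_k$ with $\beta/2<\beta_k\le\beta$ have total volume at most $3(n+1)\beta^2\operatorname{vol}(K+B)$. If $3\beta^2>1$, this bound is trivial. By (7), the number of these indices is $O(\beta\,\delta^{-(n+1)/2})$. Summing over $\beta=\pi,\pi/2,\pi/4,\dots$ completes the proof. ∎

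**Theorem 2.** *Under Assumption 1, Algorithm 1 stops after at most $Cm\,\delta^{-(n+1)/2}$ iterations, where $C$ depends only on $n$ and $M$.*

*Proof.* The graph has diameter at most $L\sqrt n$, so Lemma 2 bounds the outer steps.

Consider an inner step and let $I=\{i:\zeta_i=\underline x_i\}$. Lemma 1(a) gives $0\le\xi_i-\zeta_i\le\lambda M$ for all $i$, and $\xi_i-\zeta_i\ge\lambda/M$ for $i\notin I$. In particular, $\delta<|z-y|\le\lambda L$.

Let $(x,t)$ be a convex combination of the points $z$ from earlier inner steps with the same set $I$. Suppose that $|(x,t)-z|<\lambda/M$. Then $x_i=\underline x_i\le\xi_i$ for $i\in I$, and $x_i<\zeta_i+\lambda/M\le\xi_i$ for $i\notin I$. Moreover, $t>f(\zeta)-\lambda=\tau$. The first formula in (3) now gives $\varphi(\xi)\ge t>\tau$, which contradicts the feasibility of the master solution.

For each of the $2^n$ sets $I$, the corresponding points $z$ are therefore convexly separated by $\delta/(LM)$. The tangent planes show that they lie on the boundary of $\operatorname{conv}\operatorname{gr}(f)$. Lemma 4 applies. ∎

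The inner steps can be accelerated by the chord rule of [12].

**Proposition 1.** *Let Assumption 1 hold and modify Algorithm 1 as follows. In every inner step, choose an affine function $\ell$ attaining the minimum in (3) at $\xi$, and also add a maximizer of $f-\ell$ over $X$ to $V$. Then the method stops after at most $Cm\,\delta^{-n/2}$ iterations, where $C$ depends only on $n$ and $M$.*

*Proof.* By Lemma 2, it suffices to count inner steps. Let $v_k$ be the maximizer in the $k$th inner step and let $p_k=\nabla\ell_k\ge0$. We have $f(v_k)-\ell_k(v_k)\ge f(\xi_k)-\tau_k>\delta$, and $f(v_j)\le\ell_k(v_j)$ for $j<k$. Together with the optimality of $v_j$, this gives
$$\langle p_k,v_k-v_j\rangle+\delta<f(v_k)-f(v_j)\le\langle p_j,v_k-v_j\rangle .$$

Group the steps by the set of coordinates in which $p_k$ exceeds $M$. In these coordinates, $v_k$ is at its lower bound. Let $\tilde p_k$ be $p_k$ with these coordinates set to zero. Within one group, we obtain
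$$|(v_k-\tilde p_k)-(v_j-\tilde p_j)|^2\ge4\langle\tilde p_j-\tilde p_k,v_k-v_j\rangle>4\delta .$$
The points $v_k-\tilde p_k$ lie in the box $X-[0,M]^n$. Each group thus has $O(\delta^{-n/2})$ members. ∎

## 4. Lower Bounds

We show that Theorems 1 and 2 are sharp. Afterward we examine which assumptions they need.

### 4.1. The Univariate Worst Case

**Theorem 3.** *Let $m\ge1$ and $0<\delta\le1/10$. There is an instance with $m$ strictly increasing, strictly concave, univariate nonlinearities with graphs in $[0,1]^2$ on which Algorithm 1 needs at least*
$$m\,(\delta^{-1}-4)\ln\frac1{2\delta}$$
*iterations.*

*Proof.* Set $\eta=\delta^5$, $\alpha=\delta+2\eta$, and $A=(1/\eta-1)^2$. On $X=[0,1]$, define
$$f(x)=\frac{Ax}{1+(A-1)x}.$$
This is the solution map of the logistic equation $y'=y(1-y)$ over a time interval of length $\ln A$. It satisfies $f(0)=0$, $f(\eta)=1-\eta$, and $f(1)=1$. Outside $[0,1]$, it can be continued to a strictly increasing, strictly concave function with bounded derivative, as required in [8]. Consider
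$$\min\ \sum_d t_d\quad\text{s.t.}\quad\sum_d\sigma_d=1,\quad\sigma_d\in\{0,1\},\quad x_d=\alpha\sigma_d,\quad t_d=f(x_d),\quad(x_d,t_d)\in[0,1]^2 .$$

Let $\rho_d=1-\varphi_d(\alpha)$. The master problem selects an index $d$ with maximal $\rho_d$ and returns $y_d=(\alpha,1-\rho_d)$. All other pairs equal $(0,0)$ and lie on their graphs.

Drop the index and suppose that $\rho\ge2\delta$ and that all samples other than $1$ are less than $\eta$. This is true initially. The point of the graph at height $\tau=1-\rho$ has its first coordinate in $[0,\eta]$, so $|z-y|\le\alpha$. Every point of the graph with $x\ge\eta$ has distance at least $2\delta-\eta>\alpha$ from $y$. Hence $\zeta<\eta$ and $|z-y|>\alpha-\eta>\delta$. The algorithm thus makes an inner step, and
$$(f(\zeta)-\tau)^2\le\alpha^2-(\alpha-\eta)^2\le4\delta^6 .$$

By Lemma 1(b), the new cell containing $\alpha$ is $[\zeta,1]$. With $q=1-\delta-2\delta^2$, the new value of $\rho$ is
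$$\frac{(1-f(\zeta))(1-\alpha)}{1-\zeta}\ge(\rho-2\delta^3)(1-\alpha)\ge\rho(1-\delta^2)(1-\alpha)\ge q\rho .$$

Initially $\rho_d=1-\alpha\ge q$. The algorithm cannot stop before $\rho_d<2\delta$ for all $d$, and each iteration refines only one index. So every index is refined $j$ times for some $j$ with $q^{j+1}<2\delta$. Since $1/\ln(1/q)\ge q/(1-q)\ge\delta^{-1}-3$, we get
$$j\ge(\delta^{-1}-3)\ln\frac1{2\delta}-1\ge(\delta^{-1}-4)\ln\frac1{2\delta}.\qquad∎$$

For $m=1$, no integer variable is needed and the problem merely asks for the value $f(\alpha)$. At $\delta=10^{-5}$, Algorithm 1 solves more than a million master problems to find it. The logarithmic factor requires functions that become steeper as $\delta\to0$, since Theorem 2 gives $O(\delta^{-1})$ for a fixed function.

### 4.2. Arbitrary Nonlinearities and Local Refinement

The next bound applies to every non-affine function and to a whole class of methods.

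**Definition 2.** *Let $\kappa\ge0$. A method is* $\kappa$-local *if it starts from the corners, solves the master problem in each iteration, and stops only at an infeasible master problem or a $\delta$-feasible solution. In each iteration it may add finitely many samples $v\in X$, all of which satisfy $|v-\xi|\le\kappa\,|f(\xi)-\tau|$.*

Algorithm 1 is $1$-local, and sampling at $\xi$ itself is $0$-local. Projection in any fixed norm is $\kappa$-local for some $\kappa$. This includes the $\ell_1$ variant suggested in [8].

**Theorem 4.** *Let $f$ satisfy Assumption 1 and not be affine on $X$, and fix $\kappa\ge0$. There is a constant $c>0$ with the following property. For every sufficiently small $\delta$, there is an instance with the single nonlinearity $f$, with $n+2$ continuous variables and no integer variables, on which every $\kappa$-local method must add at least $c\,\delta^{-(n+1)/2}$ samples before it stops.*

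*Proof.* Constants in this proof depend only on $f$, $X$, $M$, and $\kappa$. The instance makes the master solutions move outwards from a center, just below the graph.

*Choice of the center.* The gradient is continuous and not constant, so it takes infinitely many values in the interior of $X$. Choose an interior point $x^\circ$ at which it differs from the gradients at all corners. Then $T_{x^\circ}(v)>f(v)$ for every corner $v$. Otherwise $v$ would minimize $T_{x^\circ}-f$ on an open set, and the two gradients would agree. By continuity, there are $R,\mu>0$ such that every $x$ with $|x-x^\circ|\le R$ lies in $X$ and satisfies
$$T_x(v)\ge f(v)+\mu\quad\text{for all corners }v. \tag{8}$$

*The instance.* Let $\gamma=2L\delta$ and assume $4\gamma\le\mu$. Choose a concave piecewise linear function $h$ and a convex piecewise linear function $g$ such that, on $X$,
$$f-2\gamma\le h\le f-\gamma,\qquad|x-x^\circ|-\delta\le g(x)\le|x-x^\circ| .$$
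For $h$, take the minimum of sufficiently many tangents and subtract $2\gamma$. For $g$, take the maximum of $\langle e,x-x^\circ\rangle$ over a sufficiently fine net of unit vectors $e$. Consider
$$\min\ r-\delta t\quad\text{s.t.}\quad r\ge g(x),\quad t\le h(x),\quad x\in X,\quad t=f(x), \tag{9}$$
with bounds on $r$ and $t$ that contain the ranges of $g$, $h$, and $f$. All constraints except the last are linear.

Since $h<f\le\psi$, every master solution has the form $(\xi,h(\xi),g(\xi))$. Its residual lies in $[\gamma,2\gamma]$, so by (2) it is not $\delta$-feasible. The method can therefore stop only at an infeasible master problem.

*Each point of an annulus requires a nearby sample.* Let $\Omega=\{x:R/2\le|x-x^\circ|\le R\}$ and fix $x\in\Omega$. Set
$$\varrho=|x-x^\circ|,\qquad e=\frac{x-x^\circ}{\varrho},\qquad s=\min\Big\{\frac1M,\frac{\mu}{2\sqrt n}\Big\},$$
and define
$$\ell_x(v)=h(x)+\langle\nabla f(x)-se,\ v-x\rangle .$$
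Its gradient is nonnegative, and
$$\ell_x(v)\ge T_x(v)-2\gamma-s\langle e,v-x\rangle. \tag{10}$$
By (8), it follows that $\ell_x\ge f$ at the corners.

As long as $\ell_x\ge f$ on $V$, formula (3) gives $\varphi(x)\le h(x)$. The point $(x,h(x),g(x))$ is then feasible for the master problem. If the method stops, there is thus a first iteration in which it adds a sample $v$ with $f(v)>\ell_x(v)$.

In that iteration, $(x,h(x),g(x))$ is still feasible. Hence $g(\xi)-\delta h(\xi)\le g(x)-\delta h(x)$, which implies $|\xi-x^\circ|\le\varrho+O(\delta)$. Locality gives $|v-\xi|\le2\kappa\gamma$. On the other hand, (10) and $T_x\ge f$ give $\langle e,v-x\rangle>-2\gamma/s$. For a constant $C$, we therefore have
$$|v-x^\circ|\le\varrho+C\delta,\qquad\langle e,v-x\rangle\ge-C\delta .$$
It follows that $|v-x^\circ|\ge\langle e,v-x^\circ\rangle\ge\varrho-C\delta$ and
$$|v-x|^2=|v-x^\circ|^2-\varrho^2-2\varrho\langle e,v-x\rangle\le C'\delta .$$

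*Counting.* We have shown that the sets
$$\big\{x:\ \big||x-x^\circ|-|v-x^\circ|\big|\le C\delta,\ \ |x-v|\le\sqrt{C'\delta}\big\},$$
taken over the added samples $v$, cover $\Omega$. Integrate in polar coordinates around $x^\circ$. The radii in one such set fill an interval of length at most $2C\delta$. Each sphere meets the set in surface measure $O(\delta^{(n-1)/2})$; for $n=1$, it meets it in at most two points. Each set thus has volume $O(\delta^{(n+1)/2})$, while $\Omega$ has a fixed positive volume. ∎

Algorithm 1 adds one sample per iteration on (9), so Theorem 2 is sharp for every non-affine $f$. The exponent in Lemma 4 is then sharp as well, since a smaller one would improve Theorem 2.

If $f$ is twice continuously differentiable, a uniform grid of tangents shows that (9) can be written with $O(\delta^{-n/2})$ linear constraints. If its Hessian is also negative definite on $X$, then Proposition 1 is optimal on (9) among all choices of samples. Indeed, taking $s=0$ in $\ell_x$ shows that every $x\in\Omega$ needs a sample $v$ with $T_x(v)-f(v)<2\gamma$. Such a sample has $|v-x|=O(\sqrt\delta)$, so at least a constant times $\delta^{-n/2}$ samples are required.

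### 4.3. Fixed Instances and the Role of the Assumptions

The instances above depend on $\delta$. For $n=1$, fixed instances come arbitrarily close to the exponent $1$.

**Proposition 2.** *For every even $p\ge2$, there is an instance with two univariate polynomial nonlinearities and no integer variables on which Algorithm 1 needs at least $c_p\,\delta^{-1+1/p}$ iterations for all sufficiently small $\delta$, where $c_p>0$.*

*Proof.* On $[0,1]$, let $f_1(x)=x-x^2/4$ and $f_2(x)=f_1(x)-(x-\tfrac12)^p/16$. Both are strictly concave, with $\tfrac12\le f_1'\le1$ and $\tfrac7{16}\le f_2'\le\tfrac{17}{16}$. Minimize $x$ subject to $t=f_1(x)$ and $t=f_2(x)$. The problem is feasible at $x=1/2$.

Let $a$ be the largest sample of $f_1$ other than $1$, and suppose that $u=\tfrac12-a>0$. On $[a,1]$, we have $f_1(x)-\varphi_1(x)=(x-a)(1-x)/4$. At $\hat x=a+u^p/2\le\tfrac12$, this is at least $u^p/16\ge f_1(\hat x)-f_2(\hat x)$. So $(\hat x,f_2(\hat x))$ is feasible for the master problem, and $\xi\le\hat x$.

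The tangent at $a$ gives $\tau\le f_1(a)+u^p/2\le f_1(a+u^p)$. By Lemma 1(a), a new sample satisfies $\zeta\le\xi$ or $f_1(\zeta)<\tau$. In both cases $\zeta\le a+u^p$. The successive values of $u$ thus satisfy $u_0=\tfrac12$ and $u_k\ge u_{k+1}\ge u_k-u_k^p>0$.

Since $(p-1)u_k^{p-1}\le\tfrac12$, Bernoulli's inequality gives $u_{k+1}^{1-p}\le u_k^{1-p}+2(p-1)$. Hence
$$u_k^{1-p}\le2^{p-1}+2(p-1)k .$$
If the algorithm stops in iteration $k$, the derivative bounds give $f_1(\xi)-f_2(\xi)\le3\delta$. As $\tfrac12-\xi\ge u_k/2$, this means $u_k\le2(48\delta)^{1/p}$. The two estimates prove the claim. ∎

Theorem 1 needs no slope bounds. The next example shows that Theorem 2 does, so arbitrarily slow instances exist as soon as there are two inputs.

**Example 1.** Let $X=[0,1]^2$, $q(s)=s-s^2/4$, and $f(x)=\eta q(x_1)+q(x_2)$ with $0<\eta\le1/16$. Maximize $x_1$ subject to $x_2=1/2$, $t=13/32$, and $t=f(x)$. Every master solution lies below the graph, with residual between $1/32$ and $1$. Its distance from the graph is at least $1/64$. Fix $\delta<1/64$.

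Let $a$ be the smallest first coordinate of a sample other than $(0,0)$ and $(0,1)$, and suppose $a>0$. Since $q(s)\le\tfrac34s+\tfrac1{16}$, the function
$$\ell(x)=\tfrac34x_2+\Big(\frac1{16a}+\eta\Big)x_1$$
majorizes $f$ on $V$. It satisfies $\ell(a/4,1/2)\le13/32$. The master problem is therefore feasible, with $\xi_1\ge a/4$.

Lemma 1(a) gives $\zeta_1\ge a/4-\eta$, which is at least $a/8$ whenever $a\ge8\eta$. Since $a=1$ initially, the algorithm needs at least $\log_8(1/\eta)$ iterations. This is unbounded for fixed $\delta$, although all partial derivatives lie in $(0,1]$.

Finally, monotonicity cannot be dropped even from the termination theorem of [8].

**Example 2.** Let $f(x)=x-x^2$ on $[0,3]$, relaxed by tangents and linear interpolation. Let the linear constraints fix $y=(1/4,-1/4)$, which satisfies the initial relaxation. Then
$$|(x,f(x))-y|^2=\tfrac18+\tfrac12x^2+(x-x^2)^2 .$$
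The closest point is $(0,0)$, and $0$ is already a sample. For $\delta^2<1/8$, the method repeats the same iteration forever.

## 5. Application to Stationary Gas Transport

Consider a horizontal pipe with isothermal flow $q>0$ of an ideal gas. If the ram pressure is neglected, the outlet pressure is
$$p_{\mathrm{out}}=\sqrt{p_{\mathrm{in}}^2-\Lambda q^2}$$
with a pipe constant $\Lambda>0$; see [10].

In a tree network, as considered in [8], the flow is known. The outlet pressure is then a strictly increasing, strictly concave function of $p_{\mathrm{in}}>\sqrt\Lambda\,q$. On any nondegenerate compact interval in this range, Theorems 2 and 4 give a worst case of $\Theta(\delta^{-1})$ iterations for this nonlinearity.

In a network with cycles, the flow is a second input. The law is concave on $\{p_{\mathrm{in}}>\sqrt\Lambda\,|q|\}$, since its graph is part of the boundary of a second-order cone. On a compact box in this set with $q>0$, it is non-affine and has positive partial derivatives with respect to $(p_{\mathrm{in}},-q)$. After scaling, the worst case is $\Theta(\delta^{-3/2})$.

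The modification in Proposition 1 needs only $O(\delta^{-1/2})$ and $O(\delta^{-1})$ iterations in the two cases. The lower bounds use the linear constraints of (9), which are not those of a compressor or valve model. They do not conflict with the low iteration counts reported in [8]. They show that the shape of the pressure law alone cannot guarantee such counts.

## 6. Conclusions

For graphs in unit squares, the decomposition method of [8] needs $(1+o(1))\,m\,\delta^{-1}\ln(1/\delta)$ iterations in the worst case. For a fixed non-affine concave function of $n$ inputs with positive partial derivatives, the worst case of its extension is $\Theta(\delta^{-(n+1)/2})$. No local refinement rule lowers this exponent in terms of samples, whereas the chord rule reaches $\delta^{-n/2}$.

Two questions remain open. We have not determined the sharp dependence on $M$ for $n\ge2$. We also do not know whether the linear constraints of actual tree networks can force the worst case.
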